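# When Is a Focus Necessary? Uniform Improvement on the Full Model in Gaussian Random-Design Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* This article asks for which sets of linear focus parameters one estimator can have uniformly smaller mean squared error than full-model least squares. The setting is linear regression with $N$ observations, normal errors, and $d$ centered normal covariates with unknown covariance matrix. For $d\ge3$ and $N>3d$, all focus parameters in any prescribed hyperplane can be improved simultaneously. In contrast, an estimator that is at least as good as the full model for every focus must equal the full-model estimator. When $d/N$ converges to a limit in $(0,1)$, we find a sharp threshold at
$$\alpha_*=1-2(\sqrt2-1)^{\sqrt2}\approx0.425.$$
Above it, an explicit average of nested models eventually reduces the risk of every focus by a fraction at least $\epsilon/(d+\lambda)$, where $\lambda$ is the signal strength and $\epsilon>0$ is fixed. Below it, no estimator does so for any fixed $\epsilon>0$ and large $N$. Whether still smaller improvements exist for $1/3\le d/N<\alpha_*$ is left open.

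*Key words and phrases:* Admissibility; Focused frequentist model averaging; Mean squared error matrix; Nested models; Random design.

## 1. Introduction

The focused information criterion of Claeskens and Hjort (2003) rests on the premise that a statistical procedure should be tailored to the parameter of interest. The same premise underlies focused model averaging (Hjort and Claeskens, 2003; Liu, 2015), which Zhang, Chen and Xing (in press) have extended to massive distributed data. These works describe limiting risks under local misspecification. In that limit the design is effectively fixed, and the full-model estimator of a scalar focus is admissible (Cohen, 1965). Every gain must then be paid for at some other parameter value, whether or not a focus has been named.

Uniform gains are known when the loss sums over many directions. Examples include the estimator of James and Stein (1961), its random-design version (Baranchik, 1973), and grouped Mallows averaging (Hansen, 2014). Brown (1975) studied improvement under several quadratic losses at once, and Matsuda and Strawderman (2022) treated a matrix loss for a normal mean matrix. Huber and Leeb (2013) and Kim et al. (2026) compared prediction risks.

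For a scalar focus, randomness of the design matters. Brown (1990) showed that the least squares intercept is inadmissible when there are at least two normal covariates with known mean. Spiess (2017) improved a treatment coefficient when the treatment is exogenous and there are at least three normal controls. Both results use knowledge about the design distribution, and both concern a designated target. We are not aware of earlier work that decides whether some estimator improves all linear focus parameters at once when the design covariance is unknown.

We obtain three results for normal designs and errors.

Firstly, when $d\ge3$ and $N>3d$, no estimator improves on the full model for all focus parameters. This covers every model selection rule, averaging rule and distributed protocol.

Secondly, in the same regime it is enough to give up one direction. An average of two candidate models strictly improves every nonzero focus in a prescribed hyperplane. Among linear spaces of focus parameters, restricting the focus is therefore necessary and sufficient for a uniform gain.

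Thirdly, the need for a focus disappears when there are many covariates. Simultaneous improvement of order $1/(d+\lambda)$ is possible when $\lim d/N>\alpha_*$ and impossible when $\lim d/N<\alpha_*$. Nested model averaging attains this threshold.

The proofs draw on the admissibility method of Blyth (1951) and Brown (1971), and on the integration over balls of Brandwein and Strawderman (1991). They also use integration by parts in a Wishart matrix, as in Haff (1979), and the triangular group, as in James and Stein (1961). The main new device is a joint weighting of the coefficients, the design covariance and the focus that produces a divergence-free matrix field.

Section 2 introduces the model and classifies the improvable spaces of focus parameters. Section 3 presents the nested averaging estimator and the threshold. Section 4 lists what remains open. All proofs are in the *Supplementary Material* that follows it.

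## 2. Model framework and improvable focus parameters

### 2.1 The statistical model

Consider
$$y=H\theta+\varepsilon, \tag{2.1}$$
where $H$ is an $N\times d$ design matrix and $N\ge d+4$. Let $S=H^{\mathrm T}H$, and let $\hat\theta=S^{-1}H^{\mathrm T}y$ be the full-model estimator. We identify the focus parameter $c^{\mathrm T}\theta$ with the vector $c$, and write $|\cdot|$ for the Euclidean norm. The risk of an estimator $\tilde\theta$ for this focus is
$$R_c(\tilde\theta)=E(c^{\mathrm T}\tilde\theta-c^{\mathrm T}\theta)^2,$$
where the expectation is over both $H$ and $\varepsilon$.

**Assumption 1.** *The rows of $H$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $H$. The parameters $\theta\in\mathbb R^d$, $\sigma>0$ and $\Sigma\succ0$ are unknown.*

Under Assumption 1, $R_c(\hat\theta)=\sigma^2c^{\mathrm T}\Sigma^{-1}c/(N-d-1)$. We call a linear space $\mathcal F\subseteq\mathbb R^d$ *improvable* if some estimator satisfies $R_c(\tilde\theta)\le R_c(\hat\theta)$ for all $c\in\mathcal F$ and all parameter values, with strict inequality somewhere.

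### 2.2 A focused averaging estimator

Let $\mathcal F$ have dimension $k<d$. After a linear change of covariates, write $H\theta=X\beta+Z\gamma$, where $\mathcal F$ consists of the linear combinations of $\beta\in\mathbb R^k$ and $Z$ has $q=d-k$ columns. Let $P$ be the projection onto the column space of $Z$, and put
$$W=|Py|^2,\qquad s=|y-H\hat\theta|^2,\qquad Y=|y|^2-W-s.$$
For $0<\kappa\le1$, we average the full model with the candidate model that omits $X$:
$$\tilde\beta=\Big(1-\frac{\kappa^2s}{W+s+\kappa Y}\Big)\hat\beta. \tag{2.2}$$

The weight depends on the sum of squares $W$ explained by the covariates outside the focus. Since $X$ is random, a large $\beta$ tends to inflate $W$, whatever the value of $\gamma$. Stein (1964) used a similar one-sided relation to estimate a variance.

For this estimator, a weaker assumption is enough.

**Assumption 2.** *Almost surely, $Z$ has rank $q$ and $(I-P)\varepsilon\ne0$. Moreover, $E|\varepsilon|^2<\infty$. Given $(Z,\varepsilon)$, the rows of $X-Z\Gamma$ are independent $\mathcal N(0,\Sigma_X)$ vectors, with $\Gamma$ and $\Sigma_X\succ0$ unknown.*

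Assumption 1 implies Assumption 2. The latter allows errors that are non-normal, mutually dependent, or heteroscedastic in $Z$.

### 2.3 Theoretical properties

The first theorem shows that one covariate outside the focus is enough.

**Theorem 1.** *Suppose that Assumption 2 holds with $k\ge2$, $q\ge1$ and $N\ge d+4$. There is $\kappa_0>0$, depending only on $N-q$ and $k$, such that for $0<\kappa\le\kappa_0$,*
$$E(c^{\mathrm T}\tilde\beta-c^{\mathrm T}\beta)^2<E(c^{\mathrm T}\hat\beta-c^{\mathrm T}\beta)^2$$
*for every $c\in\mathbb R^k\setminus\{0\}$ and all parameter values.*

For example, take $Z$ to be an intercept column. Then (2.2) improves every nonzero linear combination of two or more slopes, although the mean and covariance of the covariates are unknown. We have not optimized $\kappa_0$, and the gain may be small.

The next theorem shows that the last direction cannot be recovered.

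**Theorem 2.** *Suppose that Assumption 1 holds with $d\ge3$ and $N>3d$. If $R_c(\tilde\theta)\le R_c(\hat\theta)$ for all $c$, $\theta$ and $\Sigma$ at one value of $\sigma$, then $\tilde\theta=\hat\theta$ almost everywhere. The same holds if the first covariate is an intercept and the others are normal with unknown mean and covariance.*

Equivalently, least squares is admissible when mean squared error matrices are compared in the Loewner order. No equivariance or other restriction is placed on $\tilde\theta$. Together with a direct argument for $d=2$, these results give a complete classification.

**Theorem 3.** *Suppose that Assumption 1 holds with $d\ge2$ and $N>3d$. A nonzero linear space $\mathcal F$ of focus parameters is improvable if and only if $d\ge3$ and $\mathcal F\ne\mathbb R^d$.*

## 3. Improving every focus with many covariates

### 3.1 The nested averaging estimator

For $j=0,\ldots,d$, let $\hat\theta_{(j)}$ be the least squares estimator based on the first $j$ covariates, padded with zeros. Let $\mathrm{RSS}_j$ be its residual sum of squares, and put $\hat\sigma^2=\mathrm{RSS}_d/(N-d)$.

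The weights are built from the solution of
$$g'=\frac{(1+g)(1+2g-g^2)}{1+g^2},\qquad g(0)=0. \tag{3.1}$$
This function increases and reaches $1$ at
$$\tau_*=\int_0^1\Big(\frac2{1+2g-g^2}-\frac1{1+g}\Big)dg=\sqrt2\log(1+\sqrt2)-\log2.$$
The threshold is $\alpha_*=1-e^{-\tau_*}$.

Put $\alpha_N=d/N$ and $\varrho=-\tau_*/\log(1-\alpha_N)$. Then $\tau(x)=-\varrho\log(1-x)$ maps $[0,\alpha_N]$ onto $[0,\tau_*]$. For a small $\eta>0$, define
$$A(x)=\frac{2g}{1+g^2},\qquad B(x)=\eta+\frac{1-g^2}{1+g^2},\qquad g=g(\tau(x)).$$
With $A_j=A(j/N)$, $B_j=B(j/N)$ and $0<\kappa\le1$, set
$$h=\frac{\kappa\hat\sigma^2}{d\hat\sigma^2+\sum_{j=1}^dB_j(\mathrm{RSS}_{j-1}-\mathrm{RSS}_j)}$$
and
$$\tilde\theta=(1-h)\hat\theta_{(d)}+h\sum_{j=0}^{d-1}(A_{j+1}-A_j)\hat\theta_{(j)}. \tag{3.2}$$
Since $A$ increases from $0$ to $1$, the weights lie in the unit simplex.

Both (2.2) and (3.2) depend only on the cross-product matrix of $(H,y)$. With distributed data, they can be computed after one round in which each machine sends its local cross-product matrix.

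### 3.2 The sharp threshold

Let $\lambda=N\theta^{\mathrm T}\Sigma\theta/\sigma^2$. As with Stein estimators, the gain of (3.2) decays as $\lambda$ grows. We therefore measure the best improvement guaranteed for every focus by
$$V_{N,d}=\sup_{\tilde\theta}\ \inf_{\theta,\sigma,\Sigma,\,c\ne0}\ (d+\lambda)\Big\{1-\frac{R_c(\tilde\theta)}{R_c(\hat\theta)}\Big\}.$$
The supremum is over all estimators, so $V_{N,d}\ge0$.

**Theorem 4.** *Suppose that Assumption 1 holds and $d/N\to\alpha\in(0,1)$.*

*(a) If $\alpha>\alpha_*$, there are positive constants $\eta,\kappa,\epsilon$, depending only on $\alpha$, such that for all large $N$ the estimator (3.2) satisfies*
$$R_c(\tilde\theta)\le\Big(1-\frac{\epsilon}{d+\lambda}\Big)R_c(\hat\theta)\quad\text{for all }c,\theta,\sigma,\Sigma. \tag{3.3}$$
*In particular, $\liminf V_{N,d}>0$.*

*(b) If $\alpha<\alpha_*$, then $V_{N,d}\to0$.*

The transition occurs at about $2.353$ observations per covariate. Part (a) holds for any fixed ordering of the covariates. By part (b), neither a larger list of candidate models nor an estimator of another form can lower the threshold.

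## 4. Conclusion remarks

With at least three normal covariates of unknown covariance and $N>3d$, every proper nonzero linear space of focus parameters is improvable, while the whole space is not. This gives a finite-sample reason for naming a focus. Once $d/N$ exceeds $\alpha_*$ in the limit, one nested average serves every focus.

Several questions remain. For $1/3\le d/N<\alpha_*$, we exclude improvements of the form (3.3), but we do not prove exact admissibility. The case $\alpha=\alpha_*$ and the size of $V_{N,d}$ above the threshold are not determined. It would also be useful to extend the classification to non-normal designs.

## Supplementary material

Notation introduced within a proof is local to that proof.

### S1. Preliminaries

Write $S=LL^{\mathrm T}$, with $L$ lower triangular and positive on the diagonal. We use the following facts about a Wishart matrix $T\sim\mathcal W_d(n,I)$; see Muirhead (1982, Chapter 3) and Haff (1979).

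- Its Cholesky factor has independent entries. Those below the diagonal are standard normal, and the square of the $j$th diagonal entry is $\chi^2_{n-j+1}$.
- The variable $1/(T^{-1})_{11}$ is $\chi^2_{n-d+1}$ and independent of $(T_{21},T_{22})$. Given $T_{22}$, we have $T_{22}^{-1}T_{21}\sim\mathcal N(0,T_{22}^{-1})$.
- The variable $\operatorname{tr}T^{-1}$ has finite moments of positive order less than $(n-d+1)/2$.
- When the denominators are positive, $ET^{-1}=I/(n-d-1)$ and, for $n>d+3$, $ET^{-2}=(n-1)I/\{(n-d)(n-d-1)(n-d-3)\}$.

Under Assumption 1 with $\sigma=1$, let $\tilde\theta=\hat\theta+\psi$ have finite risk. Put
$$z=L^{\mathrm T}\theta,\qquad w=L^{-1}c,\qquad\phi=L^{\mathrm T}\psi,\qquad\Phi(z)=E_\theta(\phi\mid H).$$
Given $H$, we have $L^{\mathrm T}\hat\theta\sim\mathcal N(z,I)$.

The set of $\theta$ with $E_\theta(|\phi|^2\mid H)<\infty$ is convex. For almost every $H$ it contains a countable dense set, and hence equals $\mathbb R^d$. Thus $\Phi$ is smooth, and differentiation under the integral gives
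$$E\big[\{c^{\mathrm T}(\hat\theta-\theta)\}^2-\{c^{\mathrm T}(\tilde\theta-\theta)\}^2\mid H\big]=-2w^{\mathrm T}\nabla\Phi(z)w-E_\theta\{(w^{\mathrm T}\phi)^2\mid H\}. \tag{S.1}$$
The left side is at most $|w|^2$.

Let $M(z)\succeq0$ be a smooth matrix field on $\mathbb R^d\setminus\{0\}$ whose rows have zero divergence. Let $f$ be smooth with compact support away from $0$. Integration by parts gives
$$-2\int f^2\operatorname{tr}(M\nabla\Phi)\,dz=4\int f\,\Phi^{\mathrm T}M\nabla f\,dz.$$
Write $m(z)=E_\theta(\phi^{\mathrm T}M\phi\mid H)$, which is at least $\Phi^{\mathrm T}M\Phi$. The inequality $4ab\le a^2/2+8b^2$ yields
$$\int f^2\{-2\operatorname{tr}(M\nabla\Phi)-m\}\,dz\le\int\Big(8\nabla f^{\mathrm T}M\nabla f-\tfrac12f^2m\Big)dz. \tag{S.2}$$

### S2. Proof of Theorem 1

**Lemma 1.** *Let $b>0$, and let $W/b^2$ be noncentral chi-squared with $q\ge1$ degrees of freedom. For $K>0$, put $\varphi(K)=E(W+K)^{-1}$. Then*
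$$2K\,E(W+K)^{-2}\le\min\{2,\,1+5\sqrt K/b\}\,\varphi(K).$$

*Proof.* Take $b=1$. The ratio of the left side to $\varphi(K)$ is the mean of the decreasing function $2K/(W+K)\le2$ under the law of $W$ tilted by $(W+K)^{-1}$. The density of $W$ has a nondecreasing ratio to the $\chi_1^2$ density. It therefore suffices to treat $W=G^2$, with $G$ standard normal and $K\le1$.

Gaussian integration by parts gives
$$2K\,E(G^2+K)^{-2}-\varphi(K)=E\frac{G^2}{G^2+K}\le1.$$
Finally, $\varphi(K)\ge P(|G|\le\sqrt K)/(2K)\ge1/(5\sqrt K)$. ∎

Condition on $(Z,\varepsilon)$. By equivariance, assume $\Sigma_X=I$, $|(I-P)\varepsilon|=1$ and $|c|=1$. Put
$$b=|\beta|,\qquad T=X^{\mathrm T}(I-P)X,\qquad \xi=T^{-1/2}X^{\mathrm T}(I-P)\varepsilon.$$
The variables $T,\xi,W$ are independent, and $T\sim\mathcal W_k(N-q,I)$. The vector $\xi$ is distributed as $k$ coordinates of a uniform unit vector in $\mathbb R^{N-q}$, and $s=1-|\xi|^2$. The variable $W$ is as in Lemma 1, or is constant if $b=0$.

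Let $w=T^{-1/2}c$, $\zeta=T^{1/2}\beta+\xi$ and $K=s+\kappa|\zeta|^2$. Since $Y=|\zeta|^2$, the risk reduction is
$$\Delta=2\kappa^2E\frac{s(w^{\mathrm T}\xi)(w^{\mathrm T}\zeta)}{W+K}-\kappa^4E\frac{s^2(w^{\mathrm T}\zeta)^2}{(W+K)^2}. \tag{S.3}$$
The subtracted term is at most $\kappa^3E\{s|w|^2\varphi(K)\}$.

Given $s$, the vector $\xi$ is uniform on a sphere. Let $\xi'$ be uniform on the enclosed ball, and define $\zeta',K'$ from $\xi'$ with $s$ unchanged. Let $\vartheta$ be the angle between $w$ and $\zeta'$. By the divergence theorem, the first expectation in (S.3) equals
$$E\Big[\frac{s(1-s)}k|w|^2\varphi(K')(1-r\cos^2\vartheta)\Big],\qquad r=\frac{2\kappa|\zeta'|^2E_W(W+K')^{-2}}{\varphi(K')}.$$

If $\kappa|\zeta'|^2\le s$, then $r\le1$. Otherwise $r\le2\le1+(\kappa|\zeta'|^2/s)^{1/2}$, and for $b>0$ Lemma 1 also gives $r\le1+5(2\kappa|\zeta'|^2)^{1/2}/b$. Since $|\zeta'|^2\le2b^2\operatorname{tr}T+2$, in all cases
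$$1-r\cos^2\vartheta\ge\sin^2\vartheta-12\{\kappa(\operatorname{tr}T+1/s)\}^{1/2}.$$

Put $K_0=1+\kappa b^2$. We have $K\le(3+2\operatorname{tr}T)K_0$. Also, $b^2\le2\operatorname{tr}(T^{-1})(|\zeta|^2+1)$ gives $K_0\le(1+2\operatorname{tr}T^{-1})K/s$. As $\varphi(K)$ decreases and $K\varphi(K)$ does not decrease,
$$\frac1{3+2\operatorname{tr}T}\le\frac{\varphi(K)}{\varphi(K_0)}\le\frac{1+2\operatorname{tr}T^{-1}}s.$$
The same bounds hold for $K'$. Consequently,
$$\Delta\ge\kappa^2\varphi(K_0)(2\delta-C\sqrt\kappa),\qquad\delta=\inf_{\beta,\,|c|=1}E\frac{s(1-s)|w|^2\sin^2\vartheta}{k(3+2\operatorname{tr}T)}.$$
The constant $C$ depends only on $N-q$ and $k$. It is finite because $|w|^2\le\operatorname{tr}T^{-1}$ and $N-q\ge k+4$.

It remains to show that $\delta>0$. The angle $\vartheta$ is unchanged if $\zeta'$ is replaced by $T^{1/2}\beta_1+\beta_0\xi'$, where $(\beta_1,\beta_0)=(\beta,1)/\sqrt{1+b^2}$. The expectation defining $\delta$ is continuous in $(c,\beta_1,\beta_0)$ on the product of the unit sphere and the closed unit half-sphere.

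This expectation is positive at every point of that compact set. Indeed, $k\ge2$, the vector $\xi'$ has a density, and when $\beta_0=0$ the vector $T\beta_1$ has a density. Hence $\delta>0$, and $\Delta>0$ for all sufficiently small $\kappa$. Taking the expectation over $(Z,\varepsilon)$ completes the proof. ∎

### S3. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $\sigma=1$. Give $\Omega\succ0$ a density proportional to
$$(\det\Omega)^{(d-2)/2}\det(I+\Omega)^{-N/2},$$
and set $\Sigma=(I+\Omega)^{-1}$. The joint density of $(\Omega,H)$ is proportional to
$$(\det\Omega)^{(d-2)/2}\exp\{-\tfrac12\operatorname{tr}(\Omega S)-\tfrac12\operatorname{tr}S\}.$$
Integrating out $\Omega$ shows that the prior is proper and that $S\sim\mathcal W_d(N-2d+1,I)$. Moreover, $T=L^{\mathrm T}\Omega L\sim\mathcal W_d(2d-1,I)$ is independent of $H$.

At the parameter $(\theta,\Omega)$, use the focus $c=\Omega^{-1}\theta$ with weight $(\theta^{\mathrm T}\Omega^{-1}\theta)^{-d/2}$. Then $w=T^{-1}z$, and the weighted conditional mean of $ww^{\mathrm T}$ is
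$$M(z)=E\{(z^{\mathrm T}T^{-1}z)^{-d/2}\,T^{-1}zz^{\mathrm T}T^{-1}\}.$$

For the first basis vector $e_1$, the vector $T^{-1}e_1$ has blocks $(T^{-1})_{11}$ and $-(T^{-1})_{11}T_{22}^{-1}T_{21}$. Here $ET_{22}^{-1}=I/(d-1)$, and $E(\chi_d^2)^{d/2-2}<\infty$ because $d\ge3$. Rotation invariance therefore gives
$$M(z)=C_d\{|z|^{2-d}I+(d-2)|z|^{-d}zz^{\mathrm T}\},\qquad 0<C_d<\infty.$$
The two terms in braces have divergences $(2-d)|z|^{-d}z$ and $(d-2)|z|^{-d}z$. Thus $M$ is positive definite and divergence-free away from $0$.

Let $f_j(\theta)=\chi(j^{-1}\log|\theta|)$, where $\chi$ is smooth, compactly supported, and equal to $1$ near $0$. Multiply the nonnegative risk reduction by the weight and by $f_j^2$. Integrate with respect to the prior and $d\theta$. The bound $|w|^2$ on (S.1) justifies Fubini's theorem. Since $\nabla_z f_j=L^{-1}\nabla_\theta f_j$, inequality (S.2) gives
$$\int f_j^2\,E\{\phi^{\mathrm T}M(L^{\mathrm T}\theta)\phi\}\,d\theta\le C\,E\{S_{11}^{1-d/2}\operatorname{tr}S^{-1}\}\int|\nabla f_j|^2|\theta|^{2-d}\,d\theta.$$

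The expectation on the right is finite. Each entry of $L^{-1}$ is a sum of products in which each $L_{ii}^{-1}$ occurs at most once. Since $N-2d+1\ge d+2$, every $L_{ii}^2$ has at least three degrees of freedom, and $S_{11}=L_{11}^2$ has more than $d$.

The last integral is $O(1/j)$. Fatou's lemma now gives $\phi=0$, and hence $\psi=0$, almost everywhere.

Now suppose that an estimator is at least as good as least squares in the model with an intercept. Under Assumption 1, condition on the first column $h_1$ of $H$, and rotate the observations so that this column becomes $(|h_1|/\sqrt N)\mathbf 1$. The rotated data follow the intercept model. Apply the given estimator and rescale its first coordinate. The resulting estimator satisfies the hypothesis just treated. It therefore equals least squares almost everywhere, and so does the given estimator. ∎

*Proof of Theorem 3.* Let $d\ge3$. A proper subspace lies in a hyperplane, to which Theorem 1 applies with $k=d-1$ and $q=1$. Theorem 2 handles $\mathcal F=\mathbb R^d$.

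Let $d=2$, and suppose that $R_c(\tilde\theta)\le R_c(\hat\theta)$ everywhere for some $c\ne0$. Fix $\Sigma=I$ and $\sigma=1$, and replace $\psi$ by its projection onto $c$. Apply (S.2) with the constant field $M=ww^{\mathrm T}$. This gives
$$\int f_j^2E(c^{\mathrm T}\psi)^2d\theta\le16E|S^{-1}c|^2\int|\nabla f_j|^2d\theta=O(1/j).$$
Hence $c^{\mathrm T}\psi=0$ almost everywhere, and strict improvement is impossible. ∎

### S4. Two inequalities that determine the threshold

**Lemma 2.** *(a) Define*
$$\bar A(x)=\frac{A(x)}{1-x}+\int_x^{\alpha_N}\frac{A(y)}{(1-y)^2}dy,\qquad \bar B(x)=(1-x)B(x)+\int_0^xB(y)\,dy.$$
*If $\alpha_N\to\alpha\in(\alpha_*,1)$, there are $\eta,\delta>0$ such that, for large $N$, on $[0,\alpha_N]$,*
$$\bar A\ge1/2,\qquad (A+B)^2\le2(1-\delta)\bar A\bar B.$$

*(b) If $\alpha_N\to\alpha\in(0,\alpha_*)$, there are $\delta>0$ and, for large $N$, positive functions $t$ on $[0,\alpha_N]$ with $t$, $1/t$ and $t'$ uniformly bounded, such that $\Theta(x)=\int_x^{\alpha_N}t(y)\,dy$ satisfies*
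$$(1-x)^2t+2(1-x)\Theta-\Theta^2/t-2\Theta(0)\ge\delta. \tag{S.4}$$

*Proof.* (a) First take $\eta=0$, and regard $A,B$ as functions of $\tau$. Put $p=g/(1+g)$ and $q=(1-g)/2$. Equation (3.1) gives
$$p'=B+p=\frac{g'}{(1+g)^2},\qquad -q'=A+q=\frac{g'}2,\qquad A+B=\frac{g'}{1+g}.$$
Thus $2(A+q)(B+p)=(A+B)^2$. Since $p(0)=q(\tau_*)=0$, we also have
$$p(\tau)=\int_0^\tau B(\tau')e^{\tau-\tau'}d\tau',\qquad q(\tau)=\int_\tau^{\tau_*}A(\tau')e^{\tau'-\tau}d\tau'.$$

Here $\varrho<1$. A change of variables gives
$$\frac{\bar B}{1-x}=B+\frac1\varrho\int_0^\tau B(\tau')e^{(\tau-\tau')/\varrho}d\tau'\ge B+\frac p\varrho,$$
and likewise $(1-x)\bar A\ge A+q/\varrho$. Since $p+q>0$ and $g'\ge1$, it follows that $\bar A\ge1/2$ and $2\bar A\bar B>(A+B)^2$. Compactness supplies a uniform margin, which persists for small $\eta>0$.

(b) Put $\bar g=g(\tau_*-\tau)$, and define
$$F=\frac{2e^\tau}{1+2\bar g-\bar g^2},\qquad\Theta=\bar gF.$$
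By (3.1), $d\Theta/d\tau=-F$. The function $\Theta$ decreases from $1$ to $0$, and $F+2\Theta-\Theta^2/F=2e^\tau$.

Set $\tau=\tau(x)$ and $t=\varrho F/(1-x)$. Now $\varrho>1$, so the left side of (S.4) equals
$$(1-x)\{\varrho F+2\Theta-\Theta^2/(\varrho F)\}-2>2(1-x)^{1-\varrho}-2\ge0.$$
Compactness again gives a uniform margin. ∎

### S5. Proof of Theorem 4(a)

The estimator (3.2) is equivariant under rescaling of $y$ and triangular changes of covariates. We may therefore take $\sigma=1$, $\Sigma=I$ and $|c|^2=N$. Then $R_c(\hat\theta)\to1/(1-\alpha)$.

Write $A,B$ for the diagonal matrices with entries $A_j,B_j$, $1\le j\le d$. Put
$$\Lambda=d+\lambda,\qquad \hat z=L^{\mathrm T}\hat\theta=L^{\mathrm T}\theta+\xi,\qquad D=d\hat\sigma^2+\hat z^{\mathrm T}B\hat z.$$
Here $\xi\sim\mathcal N(0,I)$ is independent of $(H,\hat\sigma)$. We have $h=\kappa\hat\sigma^2/D$ and $L^{\mathrm T}\tilde\theta=(I-hA)\hat z$. Gaussian integration by parts shows that the risk reduction is $E(h\mathcal B)$, where
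$$\mathcal B=2w^{\mathrm T}Aw-\frac{4(w^{\mathrm T}A\hat z)(w^{\mathrm T}B\hat z)+\kappa\hat\sigma^2(w^{\mathrm T}A\hat z)^2}{D}.$$

Let $P_j$ project onto the first $j$ coordinates. Regression on the first $j$ columns of $H$ gives
$$|P_jw|^2\sim\frac{|P_jc|^2}{\chi^2_{N-j+1}},\qquad|(I-P_j)L^{\mathrm T}\theta|^2\sim|(I-P_j)\theta|^2\chi^2_{N-j}.$$
Given those columns, $w^{\mathrm T}P_jL^{\mathrm T}\theta-c^{\mathrm T}P_j\theta$ is centered normal with variance $|P_jw|^2|(I-P_j)\theta|^2$.

The sequences $A_j,B_j$ have bounded total variation. Summation by parts therefore gives, uniformly in $\theta$ and $c$,
$$\begin{aligned}
w^{\mathrm T}Aw&=a+o_p(1),& a&=N^{-1}\textstyle\sum_i c_i^2\bar A(i/N)\ge1/2,\\
D&=b+d+\operatorname{tr}B+o_p(\Lambda),& b&=N\textstyle\sum_i\theta_i^2\bar B(i/N),\\
w^{\mathrm T}(A+B)\hat z&=\textstyle\sum_i c_i\theta_i(A_i+B_i)+o_p(\sqrt\Lambda).
\end{aligned}$$
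In particular, $D/\Lambda$ lies between two positive constants with probability tending to one.

By Lemma 2(a) and the Cauchy–Schwarz inequality,
$$4(w^{\mathrm T}A\hat z)(w^{\mathrm T}B\hat z)\le\{w^{\mathrm T}(A+B)\hat z\}^2\le2(1-\delta)ab+o_p(\Lambda).$$
Also, $(w^{\mathrm T}A\hat z)^2\le|w|^2D/\eta$, and $\hat\sigma^2|w|^2\to1/(1-\alpha)$ in probability. Hence
$$\mathcal B\ge\delta-\frac{\kappa}{\eta(1-\alpha)}-o_p(1).$$
Choose $\kappa=\delta\eta(1-\alpha)/2$.

It remains to pass to expectations. We have $|\mathcal B|\le C(1+\hat\sigma^2)|w|^2$. Moreover, $|L^{\mathrm T}\theta|^2=|\theta|^2\chi_N^2$ gives
$$\frac{\Lambda h}\kappa\le1+\frac{2N}{\chi_N^2}\Big(\frac{\hat\sigma^2}\eta+\frac{|\xi|^2}d\Big).$$
Thus $\Lambda h\mathcal B$ is uniformly bounded in $L^2$ for large $N$. It also exceeds a positive constant with probability tending uniformly to one. Its expectation is therefore bounded away from zero, which proves (3.3). ∎

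### S6. Proof of Theorem 4(b)

Suppose that (3.3) holds along a subsequence for some estimators and some fixed $\epsilon\in(0,1)$. Take $\sigma=1$. Constants below do not depend on $N$.

**Step 1: reduction to one vector field.** The constraints (3.3) are invariant under
$$(H,\theta,\Sigma,c)\mapsto(HT^{\mathrm T},T^{-\mathrm T}\theta,T\Sigma T^{\mathrm T},Tc),$$
where $T$ is lower triangular with positive diagonal. The estimators satisfying them form a convex set that is weakly compact in $L^2_{\mathrm{loc}}$. The group is solvable, so the Hunt–Stein theorem shows that this set contains an equivariant estimator (Kiefer, 1957; Bondar and Milnes, 1981).

For that estimator, $\phi=L^{\mathrm T}\psi$ depends only on $y$ and $O=HL^{-\mathrm T}$. Take $\Sigma=I$. Then $O$ is independent of $L$, and $y=Oz+\varepsilon$. Hence $E(\phi\mid L)=\Phi(L^{\mathrm T}\theta)$ for a single smooth field $\Phi$, and (S.1) holds conditionally on $L$.

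Define
$$\Psi=L^{-\mathrm T}\Phi(L^{\mathrm T}\theta),\qquad Q(\theta)=E\Psi\Psi^{\mathrm T},$$
$$G(\theta)=-E\{L^{-\mathrm T}(\nabla\Phi+\nabla\Phi^{\mathrm T})(L^{\mathrm T}\theta)L^{-1}\}.$$
By (S.1), (3.3) and Jensen's inequality,
$$G(\theta)\succeq Q(\theta)+\frac{\epsilon}{N(d+N|\theta|^2)}I. \tag{S.5}$$
Since $E|\psi|^2\le4E|\hat\theta-\theta|^2$, both $G$ and $Q$ are bounded in $\theta$. The same bound and the Cauchy–Schwarz inequality justify the integrations involving $\Phi$ below.

For $f$ in the Sobolev space $H^1(\mathbb R^d)$, integration by parts gives
$$\int f^2\operatorname{tr}G=4\int f\,E(\Psi^{\mathrm T}S^{-1}\nabla f).$$
Using $Q\preceq G$ and $ES^{-2}\preceq CN^{-2}I$, we obtain
$$N^2\int f^2\operatorname{tr}G\le C\int|\nabla f|^2. \tag{S.6}$$
Both (S.5) and (S.6) remain valid when $\Phi(z)$ is replaced by $r\Phi(rz)$ with $r\ge1$. The estimates below are uniform in $r$, which is chosen in Step 4.

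**Step 2: an exact identity.** Let $t,\rho\in\mathbb R^d$ with $t_i>0$. Assume that the sequences $t_i$, $1/t_i$ and $\rho_i$ have bounded supremum and bounded total variation. Let $a,b$ be independent $\mathcal N(0,\operatorname{diag}t)$ vectors, independent of $L$. With $\circ$ denoting the coordinatewise product, put
$$u=\rho\circ a+b,\qquad z=L^{\mathrm T}a,\qquad p=L^{\mathrm T}u.$$
Define
$$\mathcal L_\rho=-2E\{p^{\mathrm T}\nabla\Phi(z)p\},\qquad I_\rho=E\{(\rho\circ a)^{\mathrm T}L\Phi(z)\},\qquad\mathcal G=N^2E\operatorname{tr}G(a).$$

Let $\partial_\rho$ denote the derivative at $\omega=0$ when $t$ is replaced by $t\circ e^{2\omega\rho}$. Gaussian integration by parts in $a$ gives the first relation in
$$\mathcal L_\rho=-2(\partial_\rho I_\rho-I_{\rho\circ\rho}+I_{\mathbf 1}),\qquad|I_\rho|\le C\sqrt{N\mathcal G},\qquad \epsilon/C\le\mathcal G\le CN. \tag{S.7}$$
The second follows from $L\Phi=S\Psi$, the bound $E|S(\rho\circ a)|^2\le CN^3$, and $Q\preceq G$. The third follows from (S.5), and from (S.6) with $f^2$ equal to the density of $a$.

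We next express $\mathcal L_\rho$ through $G$. Put $\Omega=L^{\mathrm T}L$, whose density is proportional to $\prod_jL_{jj}^{N-2j}e^{-\operatorname{tr}\Omega/2}$. Let $X_i=(a_i,u_i)^{\mathrm T}$, with precision matrix
$$K_i=\frac1{t_i}\begin{pmatrix}1+\rho_i^2&-\rho_i\\-\rho_i&1\end{pmatrix}.$$
Set $\Delta_j=K_j-K_{j-1}$ with $K_0=0$. Set $\ell_1=(N-4)/2$ and $\ell_j=-1$ for $j\ge2$. Then $\sum_j\|\Delta_j\|\le C$ and $\sum_j|\ell_j|\le CN$.

A subscript $\ge j$ denotes restriction to coordinates $j,\ldots,d$. The joint density of $(z,p,\Omega)$ is $Fe^{-\operatorname{tr}\Omega/2}$, where, up to an additive constant,
$$\log F=\sum_j\Big[\ell_j\log\det\Omega_{\ge j}-\tfrac12\operatorname{tr}\big\{\Delta_j(z,p)_{\ge j}^{\mathrm T}(\Omega_{\ge j})^{-1}(z,p)_{\ge j}\big\}\Big].$$

Hold $(z,p)$ fixed and differentiate in $\Omega$ along $pv_0^{\mathrm T}+v_0p^{\mathrm T}$, for a fixed vector $v_0$. Write
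$$v=L^{-\mathrm T}v_0,\qquad\langle u,v\rangle_j=\sum_{i\ge j}u_iv_i,\qquad m_j=\sum_{i\ge j}X_iu_i,\qquad n_j=\sum_{i\ge j}X_iv_i,$$
and $|v|_j^2=\langle v,v\rangle_j$. The perturbed trailing blocks are congruent, through the trailing blocks of $L^{\mathrm T}$, to those of $I+\omega(uv^{\mathrm T}+vu^{\mathrm T})$. Hence
$$(\log F)'=\sum_j\{2\ell_j\langle u,v\rangle_j+m_j^{\mathrm T}\Delta_jn_j\}, \tag{S.8}$$
$$\begin{aligned}
-(\log F)''={}&\sum_j|v|_j^2\{2\ell_j|u|_j^2+m_j^{\mathrm T}\Delta_jm_j\}\\
&+\sum_j\{2\ell_j\langle u,v\rangle_j^2+|u|_j^2n_j^{\mathrm T}\Delta_jn_j+2\langle u,v\rangle_jm_j^{\mathrm T}\Delta_jn_j\}.
\end{aligned} \tag{S.9}$$

Regarding these expressions as functions of $(a,b,v)$, define the symmetric matrix $\Pi_\rho(a)$ by
$$v^{\mathrm T}\Pi_\rho(a)v=E_b[\{(\log F)'\}^2+(\log F)''].$$
Two integrations by parts in $\Omega$ give
$$(p^{\mathrm T}v_0)^2=E(F''/F\mid z,p).$$
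There are no boundary terms for large $N$. Indeed, $F$ contains the factor $\prod_jL_{jj}^{N-2j-2}$, each derivative lowers each exponent by a bounded amount, and $N-2d\to\infty$.

As $v_0$ is arbitrary and $L$ is independent of $(a,b)$, it follows that
$$\mathcal L_\rho=E\operatorname{tr}\{\Pi_\rho(a)G(a)\}. \tag{S.10}$$

**Step 3: a lower bound for $\Pi_\rho$.** Put
$$\Xi=1+N^{-1/2}\max_j\Big|\sum_{i\ge j}(a_i^2/t_i-1)\Big|.$$
We have $|a|^2\le CN\Xi$ and $\|\Pi_\rho(a)\|\le CN^3\Xi^3$.

Apply (S.6) with $f$ equal to $(\Xi-\log N+1)_+^2$ times the square root of the density of $a$. Bernstein's inequality then gives, for every fixed $n$,
$$E\{1(\Xi>\log N)\,\Xi^3\operatorname{tr}G(a)\}=O(N^{-n}). \tag{S.11}$$

For the rest of this step, suppose that $\Xi\le\log N$, so that $|a|^2\le CN$. Let $\bar m_j=Em_j$ be the unconditional mean, and put $n_*=\max_j|\langle a,v\rangle_j|$. Summation by parts and Gaussian moment bounds give
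$$(E_b|m_j-\bar m_j|^4)^{1/4}\le C\sqrt N\log N,\qquad(E_b|n_j|^4)^{1/4}\le C(|v|+n_*). \tag{S.12}$$

Since $E(K_jX_ju_j)=(0,1)^{\mathrm T}$, we have
$$\sum_{j\le i}\Delta_j\bar m_j=K_i\bar m_i+(i-1)(0,1)^{\mathrm T}.$$
Replacing $m_j$ by $\bar m_j$ in (S.8) therefore gives $N(\gamma\circ a+\zeta\circ b)^{\mathrm T}v$, where $\gamma,\zeta$ are bounded deterministic sequences. With $x_i=i/N$,
$$\gamma_i=(1-x_i)\rho_i+\frac1{Nt_i}\sum_{j\ge i}\rho_jt_j+O(N^{-1}). \tag{S.13}$$
By (S.12), the error of this replacement has conditional mean square at most $CN\log^2N\,(|v|^2+n_*^2)$.

Define the bounded sequence
$$\iota_i=N^{-2}\sum_{j\le i}\{2\ell_jE|u|_j^2+\bar m_j^{\mathrm T}\Delta_j\bar m_j\}.$$
The conditional mean of the first sum in (S.9) is $N^2\sum_i\iota_iv_i^2+O(N^{3/2}\log N)|v|^2$. The conditional mean of the second is at most $CN(|v|^2+n_*^2)$. Thus, for each fixed $\nu\in(0,1)$,
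$$\begin{aligned}
N^{-2}v^{\mathrm T}\Pi_\rho v\ge{}&(1-\nu)\{(\gamma\circ a)^{\mathrm T}v\}^2+\sum_i\{(1-\nu)\zeta_i^2t_i-\iota_i\}v_i^2\\
&-C_\nu\log^2N\,(N^{-1/2}|v|^2+N^{-1}n_*^2).
\end{aligned} \tag{S.14}$$

When $\rho=\mathbf 1$, put $\Theta_i=N^{-1}\sum_{j\ge i}t_j$, so that $\bar m_i=N\Theta_i(1,2)^{\mathrm T}$. Summation by parts gives
$$\zeta_i=1-x_i+\Theta_i/t_i+O(N^{-1}),\qquad\iota_i=2\Theta_1+2\Theta_i^2/t_i+O(N^{-1}).$$
Consequently,
$$\zeta_i^2t_i-\iota_i=(1-x_i)^2t_i+2(1-x_i)\Theta_i-\Theta_i^2/t_i-2\Theta_1+O(N^{-1}). \tag{S.15}$$

**Step 4: averaging over the variances.** Lemma 2(b) makes (S.15) positive. It remains to control the term $n_*^2$ in (S.14).

Take $t(x)$ and $\Theta(x)$ from that lemma. Let $J=\lceil N^{1/8}\rceil$ and $j_l=1+\lfloor(l-1)d/J\rfloor$ for $1\le l\le J$. Define
$$\rho_i^{(l)}=\frac{1(i\ge j_l)}{1-x_i}-\frac{\Theta(\max\{x_i,x_{j_l}\})}{(1-x_i)^2t(x_i)}.$$
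The product $\rho^{(l)}t$ is minus the derivative of $\Theta(\max\{x,x_{j_l}\})/(1-x)$.

Let $J^2\omega_1,\ldots,J^2\omega_J$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Use the variances
$$t_i=t(x_i)\exp\Big(2\sum_l\omega_l\rho_i^{(l)}\Big)=t(x_i)+O(J^{-1}).$$
They satisfy the conditions of Step 2 uniformly in $\omega$. From now on, a bar denotes the average over $\omega$.

For $\rho=\rho^{(l)}$, equation (S.13) gives $\gamma_i=1(i\ge j_l)+O(J^{-1})$. On $\{\Xi\le\log N\}$ we have $n_*^2\le CN|v|^2$, so (S.14) implies
$$\langle a,v\rangle_{j_l}^2\le4N^{-2}v^{\mathrm T}\Pi_{\rho^{(l)}}v+CNJ^{-2}|v|^2.$$
On the same event, the sum of $a_i^2$ between consecutive grid points is at most $CN/J$. Hence
$$n_*^2\le2\sum_l\langle a,v\rangle_{j_l}^2+CNJ^{-1}|v|^2.$$

Insert these two bounds into (S.14) with $\rho=\mathbf 1$ and a small fixed $\nu$. By (S.4) and (S.15), there are constants $\delta_1,C_1>0$ such that, for large $N$ and $\Xi\le\log N$,
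$$\Pi_{\mathbf 1}(a)+\frac{C_1\log^2N}{N}\sum_l\Pi_{\rho^{(l)}}(a)\succeq\delta_1N^2I.$$
Since $G\succeq0$, equations (S.10) and (S.11) yield
$$\delta_1\bar{\mathcal G}\le\bar{\mathcal L}_{\mathbf 1}+\frac{C_1\log^2N}{N}\sum_l\bar{\mathcal L}_{\rho^{(l)}}+O(N^{-1}). \tag{S.16}$$

We bound the right side using (S.7). The derivative $\partial_{\rho^{(l)}}$ is $\partial/\partial\omega_l$, and the density of $\omega_l$ has Fisher information $O(J^4)$. Integration by parts and the Cauchy–Schwarz inequality give
$$|\bar{\mathcal L}_{\rho^{(l)}}|\le CJ^2(N\bar{\mathcal G})^{1/2}.$$

For $\rho=\mathbf 1$, the identity in (S.7) becomes $\bar{\mathcal L}_{\mathbf 1}=-2r\,\partial_r\bar I_{\mathbf 1}$, where $r$ is the scale from Step 1. Since $|\bar I_{\mathbf 1}|\le CN$ for all $r\ge1$, some $r\ge1$ satisfies $\bar{\mathcal L}_{\mathbf 1}\le1/N$. At this scale, (S.16) gives
$$\delta_1\bar{\mathcal G}\le CN^{-1/8}\log^2N\;\bar{\mathcal G}^{1/2}+O(N^{-1}).$$
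Thus $\bar{\mathcal G}\to0$, contradicting the bound $\mathcal G\ge\epsilon/C$ in (S.7). Therefore $V_{N,d}\to0$. ∎

## References

Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *The Annals of Statistics*, 1:312–321.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *The Annals of Mathematical Statistics*, 22:22–42.

Bondar, J. V. and Milnes, P. (1981). Amenability: A survey for statistical applications of Hunt–Stein and related conditions on groups. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 57:103–128.

Brandwein, A. C. and Strawderman, W. E. (1991). Generalizations of James–Stein estimators under spherical symmetry. *The Annals of Statistics*, 19:1639–1650.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *The Annals of Mathematical Statistics*, 42:855–903.

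Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *Journal of the American Statistical Association*, 70:417–427.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *The Annals of Statistics*, 18:471–493.

Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. *Journal of the American Statistical Association*, 98:900–916.

Cohen, A. (1965). Estimates of linear combinations of the parameters in the mean vector of a multivariate distribution. *The Annals of Mathematical Statistics*, 36:78–87.

Haff, L. R. (1979). An identity for the Wishart distribution with applications. *Journal of Multivariate Analysis*, 9:531–544.

Hansen, B. E. (2014). Model averaging, asymptotic risk, and regressor groups. *Quantitative Economics*, 5:495–530.

Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators. *Journal of the American Statistical Association*, 98:879–899.

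Huber, N. and Leeb, H. (2013). Shrinkage estimators for prediction out-of-sample: Conditional performance. *Communications in Statistics – Theory and Methods*, 42:1246–1264.

James, W. and Stein, C. (1961). Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 361–379.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *The Annals of Mathematical Statistics*, 28:573–601.

Kim, J., Fu, H., Bartlett, P., Lee, J. D., and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Liu, C.-A. (2015). Distribution theory of the least squares averaging estimator. *Journal of Econometrics*, 186:142–159.

Matsuda, T. and Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika*, 109:503–519.

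Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Annals of the Institute of Statistical Mathematics*, 16:155–160.

Zhang, Y., Chen, X., and Xing, Y. (in press). Distributed focused information criterion and focused frequentist model averaging for massive data. *Statistica Sinica*. doi:10.5705/ss.202025.0060.
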